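# Query–Key Initialization Decides Trainability: A Sharp Threshold for SGD and Muon

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the query–key (QK) initialization scale $\sigma$ has a sharp threshold for the outcome of training. We study a softmax attention head trained on associative recall over $T$ tokens by online SGD or momentum-free Muon, in the limit of large input dimension. For both optimizers and every fixed learning rate, the threshold is $(1+o(1))(2\ln T)^{1/4}$. Every positive scale below it reaches small loss. Above it, the attention paid to the correct token stays at chance level for all time. SGD then drives the weights to infinity, while Muon confines them to a spurious scale of order $\sqrt{\ln T}$. The trap is created by gradient noise, which sustains the concentrated attention that produces it. Below the threshold, Muon's learning time is bounded uniformly as $\sigma\to0^+$, whereas that of SGD grows like $\ln(1/\sigma)$. A scale previously known from statistics at initialization is thus the boundary of the initializations from which this model learns.

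## 1 Introduction

The initial size of the query and key weights can decide whether attention learns. Highly concentrated attention is associated with unstable training (Zhai et al., 2023), and large initial weights produce it before any data have been seen. Giorlandino & Goldt (2026) located the onset of concentration through the random energy model (Derrida, 1981). For entries of variance $\sigma^2/d$ and sequence length $T$, it occurs at

$$\sigma_+:=(2\ln T)^{1/4}.$$

Anonymous (2027) showed, under mean-field assumptions, that the backward gain of a layer diverges above the same scale, and proposed $\sigma_+$ as an upper reference. Their language-model experiments show more. At large scales SGD diverges, while AdamW and Muon stay concentrated and finish with higher loss. At tiny scales only SGD suffers.

The theory in both papers describes initialization or the first update. It does not exclude that training shrinks an oversized initialization and then proceeds normally. Nor does a large gradient explain the failure of an optimizer that discards gradient magnitude. We therefore ask: *does $\sigma_+$ separate the initializations that learn from those that do not?*

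We answer yes for one attention head trained on associative recall. We derive exact equations for the entire training trajectory and analyze them globally, without any decoupling assumption.

The answer comes from a competition. The mean gradient shrinks uninformative logits, while the randomness of the updates enlarges the weights. The ratio of these effects jumps from $o(1)$ to a diverging quantity at $\sigma_+$. Above $\sigma_+$, noise pushes the weights further into the concentrated regime and erases their alignment with the task (Theorem 4.1). Below it, the weights cannot cross the boundary before the task is learned (Theorem 5.1). The jump also explains why the threshold is the same for both optimizers and all fixed learning rates.

To our knowledge, this is the first proof of a sharp QK-scale threshold for the outcome of training at long sequence lengths. Appendix A discusses further related work.

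## 2 Preliminaries

**Task and initialization.** A sample consists of independent tokens $x_1,\dots,x_T\sim\mathcal N(0,I_d)$ and a uniformly random target index $i_*$. The query token is a copy of $x_{i_*}$. The tokens carry fixed orthonormal values $v_i$, and the head must return $v_{i_*}$. With head dimension $h$ and $W_Q,W_K\in\mathbb R^{d\times h}$, set

$$g_i=\frac{\langle W_Q^\top x_{i_*},W_K^\top x_i\rangle}{\sqrt h},\qquad a=\operatorname{softmax}(g),\qquad \ell=\tfrac12\Big\|\sum_i a_iv_i-v_{i_*}\Big\|^2 .$$

By symmetry we take $i_*=1$, so $\ell=\frac12\|a-e_1\|^2$. The other tokens are *distractors*. The population loss is $\mathcal L=\mathbb E\ell$, and uniform attention has $\mathcal L=\frac12-\frac1{2T}$. All weight entries are initially independent $\mathcal N(0,\sigma^2/d)$.

**Optimizers.** A dot denotes a gradient of $\ell$. Each step uses one fresh sample and updates both matrices:

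$$\text{SGD: }\ \Delta W=-\frac\eta d\,\dot W,\qquad\qquad \text{Muon: }\ \Delta W=-\frac{\eta}{\sqrt d}\,UV^\top .$$

Here $UV^\top$ is the polar factor from the compact SVD of $\dot W$. This is Muon (Jordan et al., 2024) with exact orthogonalization and no momentum. Our gradients have rank one, so $UV^\top=\dot W/\|\dot W\|_F$. Under both scalings, one step changes the current sample's query and keys by order one as $d\to\infty$.

**Order parameters.** Let

$$p=\|W_Q\|_F^2/h,\qquad r=\|W_K\|_F^2/h,\qquad m=\langle W_Q,W_K\rangle_F/h,$$

and define

$$\beta=\sqrt{pr},\qquad \rho=m/\beta,\qquad b=\sqrt h\,\rho,\qquad \mu=\beta b,\qquad s=p+r .$$

Thus $\sqrt p$ and $\sqrt r$ are the current query and key scales. A distractor logit has variance $\beta^2$, and the target logit has mean $\mu$. Step $k$ corresponds to time $\tau=k/(dh)$, and primes denote $\tau$-derivatives.

**Long-sequence regime.** Write $L=\ln T$. In Sections 4 and 5 we fix $\eta>0$ and $\varepsilon\in(0,\frac14)$, take $T\ge T_0(\eta,\varepsilon)$, and assume

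$$L^6\le h\le T^{1-\varepsilon}.\tag{1}$$

Constants $c,K>0$ depend only on $\eta$ and $\varepsilon$ and may change between lines. All $o(1)$ terms are uniform as $T\to\infty$.

## 3 A Basis: Exact Equations for Training

Let $(q_i,k_i)$, $i\le T$, be independent centered Gaussian vectors with covariance $\left(\begin{smallmatrix}p&m\\m&r\end{smallmatrix}\right)\otimes I_h$. Put $q=q_1$, $g_i=\langle q,k_i\rangle/\sqrt h$ and $\bar k=\sum_i\dot g_ik_i$. For SGD let $\psi_Q=\psi_K=1$. For Muon let $\psi_Q=\sqrt h/\|\bar k\|$ and $\psi_K=\sqrt h/(\|\dot g\|\|q\|)$. Define

$$\begin{aligned}
\Gamma_Q&=\mathbb E[\psi_Q\langle\dot g,g\rangle],&\Gamma_K&=\mathbb E[\psi_K\langle\dot g,g\rangle],\\
H_Q&=\mathbb E[\psi_Q^2\|\bar k\|^2]/h,&H_K&=\mathbb E[\psi_K^2\|\dot g\|^2\|q\|^2]/h,\\
G_Q&=-\mathbb E[\psi_Q\langle\bar k,k_1-\tfrac mpq\rangle],&G_K&=-\mathbb E[\psi_K\dot g_1\langle q,q-\tfrac mrk_1\rangle],
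\end{aligned}$$

and $R=\mathbb E[\psi_Q\psi_K\dot g_1\langle\dot g,g\rangle]$. The $\Gamma$ terms describe radial descent, the $H$ terms noise, and the $G$ terms the task signal.

**Proposition 3.1 (Training equations, proof in Appendix B).** *Fix $T\ge3$, $h\ge10$ and $\eta,\sigma>0$. The system*

$$\begin{aligned}
p'&=-2\eta\Gamma_Q+\eta^2H_Q,\qquad r'=-2\eta\Gamma_K+\eta^2H_K,\\
\mu'&=-\eta\mu\big(\Gamma_Q/p+\Gamma_K/r\big)+\eta(G_Q+G_K)+\eta^2R,
\end{aligned}\tag{2}$$

*started at $p=r=\sigma^2$ and $\mu=0$, has a unique global solution with $p,r>0$ and $|\rho|<1$. As $d\to\infty$, the order parameters and population loss of the trained head converge to those of this solution. The convergence is in probability, uniformly on bounded time intervals.*

The remaining statements concern this solution. They therefore describe the actual algorithm over $\tau dh$ steps, for every fixed $\tau$, with probability tending to one as $d\to\infty$. The *learning time* is

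$$\tau_\varepsilon=\inf\{\tau:\mathcal L(\tau)\le\varepsilon\}.$$

## 4 Transition in Training: A Trap at Large Initialization

**Theorem 4.1 (No learning above the threshold, proof in Appendix D).** *Let $\sigma\ge(1+\varepsilon)\sigma_+$. For Muon, assume also $\sigma\le T^{\varepsilon/8}$. Then for all $\tau\ge0$,*

$$\mathbb E a_1\le\frac2T,\qquad \mathcal L(\tau)\ge\frac12-\frac2T .$$

*Under SGD, $\beta(\tau)\ge\sigma^2+c\tau\sqrt{\ln T}$. Under Muon, $p(\tau)$ and $r(\tau)$ eventually remain in $[c\ln T,K\ln T]$.*

### 4.1 Why the boundary is the concentration scale

To see the mechanism, ignore the target and suppose $p=r=\beta$. For SGD, Eq. (2) then reads approximately

$$\beta'\approx-2\eta\,\mathbb E\langle\dot g,g\rangle+\eta^2\beta\,\mathbb E\|\dot g\|^2 .$$

Just below $\sigma_+$, large gradients come from rare rows in which one key competes with a diffuse background. That key's logit exceeds the background logits by order $L$. Descent is multiplied by this gap, so the ratio of noise to descent is $O(\eta/\sqrt L)$.

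Just above $\sigma_+$, the competing keys have logits within $O(1)$ of each other. Both expectations have order one, and the ratio is at least $c\eta\sqrt L$.

The same noise also dilutes any alignment between $W_Q$ and $W_K$. Since $h\le T^{1-\varepsilon}$, the target is attended to too rarely to compensate.

## 5 Learning at Every Smaller Initialization

**Theorem 5.1 (Learning below the threshold, proof in Appendix E).** *Let $0<\sigma\le(1-\varepsilon)\sigma_+$. Under Muon, $\tau_\varepsilon\le1$. Under SGD,*

$$\frac{cT}{\sqrt h}\,\ln_+\frac1{2\sigma^2\sqrt h}\ \le\ \tau_\varepsilon\ \le\ T^2\Big(1+\ln_+\frac1\sigma\Big),$$

*where $\ln_+=\max(\ln,0)$.*

Muon thus needs at most $dh$ samples however small $\sigma>0$ is. At $\sigma=0$ both gradients vanish and nothing moves. Since $\varepsilon$ is arbitrary, the two theorems give our main conclusion.

**Corollary 5.2 (Sharp trainability threshold).** *Fix $\eta$ and $\varepsilon$, and assume (1). Let $\sigma_c(T)$ be the supremum of those $\sigma$ for which every scale in $(0,\sigma]$ has $\tau_\varepsilon<\infty$. For both SGD and Muon,*

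$$\sigma_c(T)\big/(2\ln T)^{1/4}\longrightarrow1\qquad(T\to\infty).$$

The next result confirms that noise causes the SGD trap.

**Proposition 5.3 (Vanishing learning rates, proof in Appendix E.3).** *For each $M\ge1$ there is $c_M>0$, depending only on $M$ and $\varepsilon$, with the following property. For large $T$, SGD with $0<\eta\le c_M/\sqrt{\ln T}$ has $\tau_\varepsilon<\infty$ for all $0<\sigma\le M\sigma_+$.*

**Practical implication.** In this model, longer training does not repair an initialization above $\sigma_+$. Normalizing the update removes the penalty for small initialization, but it does not move the upper threshold.

## 6 Conclusion and Discussion

For one head trained on associative recall, $(2\ln T)^{1/4}$ is the asymptotic boundary between learning and permanent failure. The model also reproduces the qualitative SGD and Muon behavior that Anonymous (2027) observed at both ends of the scale.

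The scope is limited. Tokens are Gaussian, values are fixed, the batch size is one, and $d\to\infty$ precedes $T\to\infty$. Theorem 5.1 bounds a hitting time. The separation grows only with $\ln T$, so we make no quantitative claim at practical lengths. Adam, momentum, weight decay, trained values and depth remain open.

## A Additional Related Work

**Criteria before training.** Noci et al. (2022), Chen et al. (2026) and Scardala et al. (2026) study token geometry and Jacobians of untrained networks. The closest works are Giorlandino & Goldt (2026) and Anonymous (2027). The value $\sigma_+$ and the experimental evidence for its role in training are theirs. So is the observation, in the latter, that normalized first steps do not shrink with $\sigma$.

**High-dimensional dynamics.** The reduction of online learning to order parameters, including the $\eta^2$ terms, is due to Saad & Solla (1995). Ben Arous et al. (2022) give a general theory and show that these terms can change the phase diagram. Proposition 3.1 applies this method. For attention, Dohmatob (2025) uses the random energy model to analyze gradient descent on single-location regression. Sagitova et al. (2026) study head specialization in the gradient-flow limit, and Xu et al. (2026) study how parameterization affects recovery. Our contribution is the global analysis of the noise terms across the concentration transition.

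**Logit growth and Muon.** Wortsman et al. (2024) observe logit growth at large learning rates. Ruan et al. (2026) derive excess logit growth under Muon from biased rounding errors, in a model where the loss still converges. Our trap occurs in exact arithmetic and prevents learning. Kim et al. (2026) compare the storage capacity of Muon and SGD in associative memories.

## B Proofs for the Training Equations

### B.1 Exact gradient expressions

Let $t=a_1$ and $Z=\sum_{i\ge2}e^{g_i}$. Let $\pi$ be the softmax over distractors, so $\pi_1=0$ and $\pi_i=e^{g_i}/Z$. Set

$$S=\|\pi\|^2,\qquad n_i=\pi_i(\pi_i-S),\qquad C=\langle n,g\rangle,\qquad \Lambda=g_1-\langle\pi,g\rangle .$$

Then $\ell=\frac12(1-t)^2(1+S)\le1$ and $n=\nabla_g(S/2)$. Differentiation gives

$$\dot g=(1-t)^2u,\qquad u=n-t(1+S)(e_1-\pi).$$

In particular,

$$\dot g_1=-2t\ell<0,\qquad \langle\dot g,g\rangle=(1-t)^2C-|\dot g_1|\Lambda .\tag{3}$$

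Put $D=\|u\|$ and $\nu=u/D=\dot g/\|\dot g\|$. Since $\langle n,\pi\rangle=\sum_i\pi_i^3-S^2\ge0$,

$$\max(t,\|n\|)\le D\le\|n\|+3t,\qquad t/D\le|\nu_1|\le2t/D .\tag{4}$$

Also $\nu_1^2\le1-1/T$, because $\sum_i\nu_i=0$.

### B.2 Proof of Proposition 3.1

Let $W=[W_Q\ W_K]$ and $\Sigma=W^\top W$. Let $X$ have rows $x_i$, so that $Y=XW$ has independent $\mathcal N(0,\Sigma)$ rows $(q_i,k_i)$. Define

$$\Xi(Y)=h^{-1/2}\big[\psi_Qe_1\bar k^\top\ \ \psi_K\dot gq^\top\big].$$

The update is $\Delta W=-(\eta/d)X^\top\Xi_d$. For SGD, $\Xi_d=\Xi$ and $\|\Xi\|_F\le K\|Y\|_F$. For Muon, the two blocks of $\Xi$ have unit norm, and $\Xi_d$ multiplies them by $\sqrt d/\|x_1\|$ and $\sqrt d/\|X^\top\nu\|$. Therefore

$$d\,\Delta\Sigma=-\eta(Y^\top\Xi_d+\Xi_d^\top Y)+\eta^2\,\Xi_d^\top(XX^\top/d)\,\Xi_d .$$

Both $XX^\top/d$ and its inverse tend to $I_T$ in every moment. Uniformly on compact sets of positive definite $\Sigma$, the right side thus has bounded second moment and mean $f(\Sigma)+o_d(1)$, where

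$$f(\Sigma)=\mathbb E\big[-\eta(Y^\top\Xi+\Xi^\top Y)+\eta^2\Xi^\top\Xi\big].$$

Differentiating the Gaussian density shows that $f$ is smooth. Stop the process when it leaves a compact neighborhood of the solution of $\Sigma'=hf(\Sigma)$, $\Sigma(0)=\sigma^2I$. Over $O(d)$ steps its martingale part is $O(d^{-1/2})$ by Doob's inequality. Grönwall's inequality gives convergence. The loss is a continuous function of $\Sigma$.

The vector field commutes with $(W_Q,W_K)\mapsto(W_QO,W_KO)$ for orthogonal $O$. Hence $\Sigma(\tau)=\left(\begin{smallmatrix}p&m\\m&r\end{smallmatrix}\right)\otimes I_h$. Block traces give the equations for $p$ and $r$, and

$$\mu'=-\eta\,\mathbb E\Big[\psi_Q\langle\bar k,k_1\rangle+\psi_K\sum_i\dot g_i\langle q_i,q\rangle\Big]+\eta^2R .$$

Split $k_1$ as $\frac mpq$ plus a residual, and $q_i$ as $\frac mrk_i$ plus a residual. For $i\ge2$ the latter residual is centered and independent of $q$ and the keys. Using $\langle\bar k,q\rangle=\sqrt h\langle\dot g,g\rangle$ gives (2).

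It remains to prove global existence. The trace of $\Sigma$ grows at most exponentially. Let $\lambda_{\min}$ be its least eigenvalue.

- For SGD, Gaussian integration by parts gives $\mathbb E\,Y^\top\Xi=\Sigma M$, with $M$ bounded when $\Sigma$ is bounded. So $\lambda_{\min}$ decays at most exponentially on bounded time intervals.
- For Muon, the first-order part of $\lambda_{\min}'$ is $O(\sqrt{\lambda_{\min}})$ at fixed $T,h$. The blocks of $\Xi$ have inner product at most $|\nu_1|$ in absolute value. So the second-order part is at least $\eta^2\mathbb E(1-|\nu_1|)\ge\eta^2/(2T)$.

In neither case can $\lambda_{\min}$ reach zero. ∎

### B.3 Scalar form of the coefficients

Let $\omega=\|q\|/\sqrt{ph}$ and write $g=\beta\omega z$. Given $q$, the $z_i$ are independent, the distractor coordinates are standard normal, and

$$z_1=b\omega+\sqrt{1-\rho^2}\,\tilde z,\qquad \tilde z\sim\mathcal N(0,1).$$

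Splitting the keys along and orthogonally to $q$ gives

$$\|\bar k\|^2=r\big[\langle\dot g,z\rangle^2+(\|\dot g\|^2-\rho^2\dot g_1^2)\chi\big],\tag{5}$$

where $\chi\sim\chi^2_{h-1}$ is independent of $(\omega,z)$. Gaussian integration by parts gives $G_Q=-r(1-\rho^2)\,\mathbb E\operatorname{div}_{k_1}(\psi_Q\bar k)$.

**SGD.** By symmetry of the Hessian, $\operatorname{div}_{k_1}\bar k=h\dot g_1+\langle\nabla_g\dot g_1,g\rangle$. Differentiating $|\dot g_1|=t(1-t)^2(1+S)$ yields

$$\begin{aligned}
G_Q&=r(1-\rho^2)\,\mathbb E\Big[|\dot g_1|\Big(h+(1-3t)\Lambda+\frac{2C}{1+S}\Big)\Big],\\
G_K&=p\,\mathbb E\big[|\dot g_1|(h\omega^2-b\omega z_1)\big].
\end{aligned}\tag{6}$$

We write $\Gamma=\Gamma_Q=\Gamma_K$.

**Muon.** Let $\kappa=\sqrt h\,[\langle\nu,z\rangle^2+(1-\rho^2\nu_1^2)\chi]^{-1/2}$. Then $H_Q=H_K=1$ and

$$\begin{aligned}
\Gamma_Q&=\sqrt p\,\mathbb E[\omega\kappa\langle\nu,z\rangle],\qquad \Gamma_K=\sqrt r\,\mathbb E\langle\nu,z\rangle,\qquad R=\mathbb E[\nu_1\kappa\langle\nu,z\rangle],\\
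G_Q&=\sqrt r(1-\rho^2)\,\mathbb E[\kappa|\nu_1|(h-1+e)],\qquad G_K=\sqrt p\,\mathbb E[|\nu_1|(h\omega-bz_1)],
\end{aligned}\tag{7}$$

where $|e|\le2\|q\|\max_i\|k_i\|/\sqrt h$. Note that $|R|\le\sqrt h\,\mathbb E|\nu_1|$.

Only $G_Q$ needs explanation. With $\tilde k=\sum_iu_ik_i$ we have $\psi_Q\bar k=\sqrt h\,\tilde k/\|\tilde k\|$ and

$$\frac{\partial\tilde k}{\partial k_1}=u_1\Big[I+(1-t)\Big(k_1-\sum_i\pi_ik_i\Big)q^\top\Big/\sqrt h\Big].$$

Project orthogonally to $\tilde k$, divide by $\|\tilde k\|$, and take the trace. To justify integration by parts, replace $\|\tilde k\|$ by $(\|\tilde k\|^2+\delta)^{1/2}$ and let $\delta\to0$. Dominated convergence applies because $\kappa\le\sqrt{hT/\chi}$.

**The regular event.** Call $\omega$ *regular* if $|\omega-1|\le1/L$. Let $\mathcal E$ be the event that $\omega$ is regular and

$$|\chi/h-1|\le1/L,\qquad \max_i\|k_i\|^2\le2rh,\qquad |\tilde z|\le L,\qquad \max_{i\ge2}|z_i|\le L .$$

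By (1), $\mathbb P(\mathcal E^c)\le e^{-cL^2}$. When $\beta\le T$, every integrand above has second moment polynomial in $T$ after its scale prefactor in $p,r$ is removed. Thus $\mathcal E^c$ contributes at most $e^{-cL^2}$ times that prefactor. We call such errors *negligible*.

With $\xi=\langle n,z\rangle/D=C/(\beta\omega D)$, on $\mathcal E$ we have

$$\Lambda=\beta\big(b\omega^2+O(L)\big),\qquad \langle\nu,z\rangle=\xi-|\nu_1|\big(b\omega+O(L)\big),\qquad |e|\le K\beta\sqrt h .\tag{8}$$

## C Proofs for Attention Rows

Let $\pi_*=\max_i\pi_i$ and $\Delta_i=\ln(\pi_*/\pi_i)$. Let $\Delta$ be the gap between the two largest distractor logits. Sums in this appendix run over distractors.

**Lemma C.1 (Pointwise inequalities).** *We have*

$$0\le C\le\pi_*\sum_i\pi_i\Delta_i\le L,\qquad C\ge\pi_*^2(1-\pi_*)\Delta(1-e^{-\Delta}),\tag{9}$$

$$\pi_*^2\sum_i\pi_i(1-e^{-\Delta_i})\le\|n\|\le\|n\|_1\le2\min\{S,\pi_*(1-\pi_*)\},\tag{10}$$

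$$\|n\|^2\le\pi_*^2\min(C,\pi_*),\qquad \langle n,z\rangle^2\le C\max_{i\ge2}z_i^2 .\tag{11}$$

*Proof.* Since $\sum_in_i=0$,

$$C=\sum_i\pi_i(S-\pi_i)\Delta_i=\tfrac12\sum_{i,j}\pi_i\pi_j(\pi_i-\pi_j)(\ln\pi_i-\ln\pi_j).$$

The first form gives the upper bounds in (9), because $S\le\pi_*$ and the entropy of $\pi$ is at most $L$. The second has nonnegative terms. Keeping the pairs that contain the top key gives the lower bound.

The left side of (10) is the top key's coordinate of $n$. For the right side, use $|n_i|\le\pi_i(\pi_i+S)$, or use $|n_i|\le\pi_i\pi_*$ together with $\sum_in_i=0$.

Let $v=\sum_i\pi_i(\pi_i-S)^2=\frac12\sum_{i,j}\pi_i\pi_j(\pi_i-\pi_j)^2$. Then $v\le\pi_*C$ and $v\le\pi_*^2$. Finally $\|n\|^2\le\pi_*v$, and Cauchy–Schwarz gives $\langle n,z\rangle^2\le v\max_{i\ge2}z_i^2$. ∎

### C.1 Concentrated regime

Put $z_0=\sqrt{2L}=\sigma_+^2$ and $y=\ln\frac t{1-t}=g_1-\ln Z$. Since $\Lambda-y$ is the entropy of $\pi$, we have $|\Lambda|\le|y|+L$.

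**Lemma C.2.** *The following hold uniformly over $\beta\ge(1+\varepsilon)z_0$ and $|b|\le1/L$.*

1. *$\mathbb EC\le K$, and $\mathbb E[\|\dot g\|^2;\ \omega\text{ regular}]\ge c\sqrt L/\beta$.*
2. *Given regular $\omega$, the variable $C/(\beta\omega\|n\|)$ has mean at most $K/\sqrt L$. It exceeds $c/\sqrt L$ with probability at least $c$.*
3. *$F_*:=\mathbb E[(1+\omega^2)(1+|z_1|)(1+|y|)|\dot g_1|]\le T^{-1+\varepsilon/2}/\beta$.*
4. *$\mathbb E|\nu_1|\le T^{-1+\varepsilon/2}$ and $\mathbb Et\le2/T$.*

*Proof.* Condition on regular $\omega$. Set $B=\beta\omega\ge(1+\varepsilon/2)z_0$, $B_0=(1+\varepsilon/4)z_0$ and $\vartheta=B/\sqrt L\ge1$. Order the distractors as $z_{(1)}>z_{(2)}>\cdots$, and let

$$\zeta=z_{(2)},\qquad N=\sum_{j\ge2}e^{-B_0(\zeta-z_{(j)})},\qquad \mathcal G=\sqrt L\,(z_{(1)}-\zeta).$$

Then $\Delta=\vartheta\mathcal G$ and $1/\pi_*\le1+N$. Given $\zeta$, the variables $N$ and $\mathcal G$ are independent. A binomial bound gives

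$$\mathbb P\big(\zeta<(1-\varepsilon/8)z_0\big)\le e^{-T^c}.\tag{12}$$

Write $\phi$, $\Phi$ and $\bar\Phi$ for the normal density, distribution function and tail.

*Moments of $N$.* Given $\zeta$, the variable $N-1$ is a sum of independent $[0,1]$ variables with total mean

$$w(\zeta)=\frac{T-3}{\Phi(\zeta)}\int_0^\infty e^{-B_0x}\phi(\zeta-x)\,dx .$$

For $|\zeta/z_0-1|\le\varepsilon/8$, this is at most $2T\phi(\zeta)/(B_0-\zeta)\le KT\bar\Phi(\zeta)$. By log-concavity of $\Phi$, the function $w$ is decreasing, so it is bounded for larger $\zeta$. Now $\bar\Phi(\zeta)$ is the second smallest of $T-1$ uniform variables, so $T\bar\Phi(\zeta)$ has bounded moments. Together with (12) and $N\le T$, this bounds every fixed moment of $N$ uniformly in $T$.

*The top gap.* Given $\zeta$, the density of $\mathcal G$ at $x\ge0$ is $\phi(\zeta+x/\sqrt L)/(\sqrt L\,\bar\Phi(\zeta))$. It is at most $K(1+|\zeta|/\sqrt L)$. It is at least $c$ on $[0,2]$ when $\zeta\in[\sqrt L,2\sqrt L]$. The conditional tail is at most $e^{-x}$ when $\zeta\ge\sqrt L$. Hence $\mathcal G$ has bounded density and bounded moments. The event $\mathcal A=\{N\le K,\ \sqrt L\le\zeta\le2\sqrt L\}$ has probability at least $\frac12$.

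*Part 1.* By (9), $C\le\sum_i\Delta_ie^{-\Delta_i}\le KN$. For irregular $\omega$ use $C\le L$. Next, the event $\mathcal A\cap\{1\le\Delta\le2,\ z_1\le z_{(1)}\}$ has probability at least $c/\vartheta$. On it $t\le\frac12$, so (4) and (10) give $\|\dot g\|\ge c$.

*Part 2.* By (9) and (10), $C/\|n\|\ge\pi_*\Delta(1-e^{-\Delta})/2$. This is at least $c\vartheta$ on $\mathcal A\cap\{1\le\mathcal G\le2\}$. The same inequalities give

$$\frac C{\|n\|}\le(1+N)A,\qquad A=\frac{\sum_ie^{-\Delta_i}\Delta_i}{\sum_ie^{-\Delta_i}(1-e^{-\Delta_i})}.$$

Fix $x\ge0$. Since $\Delta_i\le(1+\Delta_i)(1-e^{-\Delta_i})$, the terms with $\Delta_i\le\Delta+x$ contribute at most $1+\Delta+x$ to $A$. Since $B_0/B\le1-c$, the others contribute at most $K(1+\Delta)e^{-cx}N/(1-e^{-\Delta})$. Choosing $e^{cx}=N/(1-e^{-\Delta})$ gives

$$A\le K\big(1+\Delta+\ln N-\ln(1-e^{-\Delta})\big).$$

So $\mathbb EA^2\le K\vartheta^2$. Cauchy–Schwarz and division by $B$ finish the proof.

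*Part 3.* We have $(1+|y|)|\dot g_1|\le Ke^{-B'|z_1-\zeta'|}$, where $B'=B\frac{1+\varepsilon/4}{1+\varepsilon/2}$ and $\zeta'=B^{-1}\ln Z\ge\zeta$. The identity $\phi(x)=T^{-1}e^{z_0(z_0-x)}\phi(x-z_0)$ shows that the density $f_1$ of $z_1$ satisfies

$$(1+|x|)f_1(x)\le K\sqrt L\,T^{-1}e^{z_0(z_0-x)}.$$

Integrate over $z_1$ and use $B'-z_0\ge cB$. Outside the event in (12), the result is at most $K\sqrt L\,T^{-1+\varepsilon/4}/\beta$.

On that event, or for irregular $\omega$, use $(1+|x|)f_1(x)\le K(1+\omega)$. The integral is then at most $K(1+\omega)/(\beta\omega)$. By Cauchy–Schwarz these cases contribute at most $e^{-cL^2}/\beta$.

*Part 4.* We have $t\le e^{B(z_1-z_{(1)})}$, and (10) gives $\|n\|\ge\pi_*^3e^{-\Delta}(1-e^{-\Delta})$. With $\theta=z_0/B\le1-c$, Eq. (4) yields

$$|\nu_1|\le\min\Big(1,\frac{2t}{\|n\|}\Big)\le2\Big(\frac t{\|n\|}\Big)^\theta\le2e^{z_0(z_1-\zeta)}(1+N)^3(1-e^{-\Delta})^{-\theta}.$$

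Here $\mathbb Ee^{z_0z_1}\le2T$, and $e^{-z_0\zeta}\le T^{-2+\varepsilon/4}$ outside the event in (12). The product of the last two factors is independent of $z_1$ and has bounded mean by Hölder's inequality. This proves the first bound.

For $|z_1|\le3\sqrt L$, the ratio $f_1/\phi$ is at most $1+o(1)$. The remaining cases have probability $o(1/T)$. If $z_1$ were standard normal, symmetry would give $\mathbb Et=1/T$. This proves the second bound. ∎

### C.2 Diffuse regime

Define the region

$$\mathcal D=\{s\le2(1-\varepsilon)z_0,\ \ \mu\ge0,\ \ \mathcal L\ge\varepsilon\}.$$

On it, $\lambda:=\beta^2/L\le2(1-\varepsilon)^2$. Put $\lambda_0=1/600$.

**Lemma C.3.** *The following hold uniformly on $\mathcal D$.*

1. *$\mu\le3L$ and $\mathbb P(t\ge t_0)\ge1-\varepsilon/2$, where $t_0=cT^{-1}e^{-\beta^2/2-K\beta}\ge T^{-2}$. Moreover $\mathbb E|\dot g_1|\ge\varepsilon t_0$ and $\mathbb E|\nu_1|\ge t_0/8$.*
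2. *If $\lambda\le\lambda_0$, then $\pi_*\le2T^{-3/4}$ except with probability $T^{-3}$. If $\lambda\ge\lambda_0$, then $C\ge cL\|n\|$ with probability $1-o(1)$.*
3. *$\mathbb E[(1-t)^2\|n\|^2]\le\frac KL\,\mathbb E[(1-t)^2C]+K\,\mathbb E|\dot g_1|$.*
4. *If $\beta\le1$, then $\mathbb EC\le K\beta^2/T$ and $\mathbb E\xi\le KL$.*

*Proof.* Given regular $\omega$, the distractor logits are independent $\mathcal N(0,\beta^2+O(1))$ variables, independent of $g_1$.

*Part 1.* By Markov's inequality and a Gaussian tail bound, with probability at least $1-\varepsilon/2$ we have $Z\le KTe^{\beta^2/2}$ and $g_1\ge\mu\omega^2-K\beta$, with $\omega$ regular. This gives $t\ge t_0$. If $\mu>3L$, it gives $t=1-o(1)$, contradicting $\mathcal L\ge\varepsilon$. Finally $\mathbb E|\dot g_1|=2\mathbb E[t\ell]\ge2t_0(\mathcal L-\varepsilon/2)$, and $|\nu_1|\ge t/4$.

*Part 2.* For $\lambda\le\lambda_0$, a union bound gives $\max_{i\ge2}|g_i|\le L/8$ except with probability $T^{-3}$.

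For $\lambda\ge\lambda_0$ we use the standard counting argument for the random energy model. Fix $\theta\in[\frac12,1+\varepsilon]$. The number of logits above $\theta\lambda L$ is binomial with mean $T^{1-\theta^2\lambda/2+o(1)}$. It exceeds half its mean except with probability $e^{-T^c}$. Combined with Markov's inequality, this shows that $f(\theta)=\ln\sum_ie^{\theta g_i}$ satisfies

$$f(\theta)/L=1+\theta^2\lambda/2+o(1)\quad\text{in probability}.$$

Convexity gives $\partial_\theta f(\theta)/L=\theta\lambda+o(1)$ at $\theta=1$ and $\theta=1+\varepsilon/2$. Therefore

$$C=S\big(\partial_\theta f(2)-\partial_\theta f(1)\big)\ge cLS\ge cL\|n\|/2 .$$

*Part 3.* For $\lambda\le\lambda_0$, combine Parts 1 and 2 with (11). Otherwise put

$$x=1+\frac\lambda2,\qquad I=\frac{x^2}{2\lambda}-1=\frac{(2-\lambda)^2}{8\lambda}\ge c .$$

Fix a small $\delta>0$. The constants in $O(\delta)$ below do not depend on $\delta$. Let $\mathcal B$ be the event that $Z<T^{x-\delta}$ or that two distractor logits exceed $(x-3\delta)L$. The counting bound and a union bound over pairs give $\mathbb P(\mathcal B)\le T^{-2I+O(\delta)}$.

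Outside $\mathcal B$, either $\pi_*\le T^{-\delta}$ or $\Delta\ge\delta L$. In both cases Lemma C.1 gives $\|n\|^2\le KC/L$.

It remains to show $\mathbb P(\mathcal B)\le\mathbb E[(1-t)^2C]/L$. Consider the event that one distractor logit lies in $[(x+\delta)L,(x+\delta)L+1]$, while the exponentials of the others sum to a value in $[T^{x-\delta},T^{x+\delta/2}]$. Different choices of that distractor give disjoint events, so the total probability is at least $T^{-I-O(\delta)}$. On this event (9) gives $C\ge cT^{-2\delta}$.

Moreover $\mathbb P(g_1\le(x+\delta)L)\ge\varepsilon/2$. Otherwise, since $Z\le T^{x+\delta/2}$ with probability $1-o(1)$, we would have $\mathcal L\le\varepsilon/2+o(1)$. When both events occur, $t\le\frac12$. Conditional independence now gives $\mathbb E[(1-t)^2C]\ge T^{-I-O(\delta)}$, which suffices for small $\delta$.

*Part 4.* Gaussian integration by parts and $S^2\le\sum_i\pi_i^3$ give

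$$\mathbb EC=\beta^2\,\mathbb E\Big[\omega^2\Big(S-4\sum_i\pi_i^3+3S^2\Big)\Big]\le\beta^2\,\mathbb E[\omega^2S].$$

Let $\bar g$ be the mean distractor logit. Then $\pi_i\le e^{g_i-\bar g}/(T-1)$. Given regular $\omega$, lognormal moments yield $\mathbb ES^2\le K/T^2$ and $\mathbb Et^{-2}\le KT^2$. The first bound follows. On $\mathcal E$ we have $\xi\le2SL/t$, and Cauchy–Schwarz gives the second. ∎

## D Proof of Theorem 4.1

From (2) and $b=\mu/\beta$,

$$b'=\frac{\eta(G_Q+G_K)+\eta^2R}{\beta}-\frac{\eta^2b}2\Big(\frac{H_Q}p+\frac{H_K}r\Big).\tag{13}$$

For each optimizer we exhibit an invariant region that contains the initial state and on which Lemma C.2 applies. Then $\mathbb Et\le2/T$ for all time, and $\ell\ge\frac12-t$ gives the loss bound.

**SGD.** Consider the region $\beta\ge(1+\varepsilon)z_0$, $|b|\le1/L$. Lemma C.2 and Eqs. (3), (5) and (6) give

$$\Gamma\le K,\qquad H_Q\ge\frac{cr\sqrt L}\beta,\qquad H_K\ge\frac{cp\sqrt L}\beta,\qquad |G_Q|+|G_K|+|R|\le KshF_* .$$

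Since $p^2+r^2\ge s\beta$, we have $H_Q/p+H_K/r\ge c\sqrt L\,s/\beta^2$. Hence

$$\beta'=-\frac{\eta\Gamma s}\beta+\frac{\eta^2\beta}2\Big(\frac{H_Q}p+\frac{H_K}r\Big)\ge\frac s\beta\big(c\sqrt L-K\big)\ge c\sqrt L .$$

At $|b|=1/L$, the first term of (13) has magnitude at most $KT^{-\varepsilon/2}s/\beta^2$, by (1). The second has magnitude at least $cL^{-1/2}s/\beta^2$ and points inward. The region is invariant, and $\beta$ grows as claimed.

**Muon.** Consider the box $p,r\in[(1+\varepsilon)z_0,T^{\varepsilon/4}]$, $|b|\le1/L$. Here $\kappa\le2$ on $\mathcal E$. By (4) and Lemma C.2(2), $\mathbb E\xi\le K/\sqrt L$.

We have $D\le4\|n\|$ unless $t>\|n\|$. That case forces $|\nu_1|\ge\frac14$, so it has probability $o(1)$. Also $\kappa\ge\frac13$ on $\mathcal E$ unless $\xi>\sqrt h$, which has probability $o(1)$. Equations (7) and (8) with Lemma C.2(2) and (4) therefore give

$$\frac c{\sqrt L}\le\frac{\Gamma_Q}{\sqrt p},\ \frac{\Gamma_K}{\sqrt r}\le\frac K{\sqrt L}.$$

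Thus $p'=\eta^2-2\eta\Gamma_Q$ is at least $\eta^2/2$ when $p\le cL$, and at most $-\eta^2$ when $p\ge KL$. The same holds for $r$.

At $|b|=1/L$, the first term of (13) has magnitude at most $K\sqrt s\,h\,T^{-1+\varepsilon/2}\le KT^{-3\varepsilon/8}$. The second has magnitude at least $cT^{-\varepsilon/4}/L$ and points inward. The box is invariant, and $p$ and $r$ enter $[cL,KL]$ and remain there. ∎

## E Proofs for Learning Below the Threshold

We use the potential

$$\mathcal V=\mu-L^2s .$$

On $\mathcal D$ we have $s\le3\sqrt L$ and $\mu\le3L$, so $\mathcal V$ ranges over an interval of length at most $KL^{5/2}$. Suppose that $\mu'>0$ whenever $\mu=0$, and that $\mathcal V$ increases from some time $\tau_0$. Then $\mu$ stays nonnegative and

$$s(\tau)\le s(\tau_0)+3/L .\tag{14}$$

In our applications $s(\tau_0)\le2(1-\varepsilon)^2z_0$. The trajectory can therefore leave $\mathcal D$ only by reaching $\mathcal L=\varepsilon$, and a lower bound on $\mathcal V'$ bounds the time this takes. Negligible errors are absorbed using the lower bounds in Lemma C.3(1).

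### E.1 Proof of Theorem 5.1 for SGD

Let $F=\mathbb E|\dot g_1|\ge\varepsilon T^{-2}$ and $\mathcal C=\mathbb E[(1-t)^2C]$. Equations (3), (6) and (8) give

$$\frac{b\Gamma}\beta=\frac{\mu\,\mathcal C}{\beta^2}-\big(b^2+o(h)\big)F,\qquad \frac{G_Q}r,\ \frac{G_K}p=\big(h-b^2+o(h)\big)F .$$

Since $\|\dot g\|_1\le K$ and $\|g\|_\infty\le K\beta\sqrt h$ on $\mathcal E$, also $|R|\le Ks\sqrt hF$. Hence

$$\mu'=\eta s\Big[(1+o(1))hF-\frac{\mu\,\mathcal C}{\beta^2}\Big].\tag{15}$$

In particular $\mu'>0$ at $\mu=0$.

Next, $\|\dot g\|^2\le2(1-t)^2\|n\|^2+K|\dot g_1|$. On $\mathcal E$, Eq. (11) gives $\langle\dot g,z\rangle^2\le2L^2(1-t)^2C+Kh|\dot g_1|$. By (5) and Lemma C.3(3),

$$0\le H_Q+H_K\le Ks(\mathcal C/L+F).\tag{16}$$

Since $s/L=o(1)$, descent dominates the noise from the distractors:

$$s'=-(4+o(1))\eta\,\mathcal C+O(\sqrt h\,sF).\tag{17}$$

If $\beta\ge1$, then $s\mu/\beta^2\le9L^{3/2}=o(L^2)$. If $\beta\le1$, Lemma C.3(1) and (4) give $\mathcal C\le K\beta^2F$. Since $L^2\sqrt h=o(h)$, in both cases

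$$\mathcal V'\ge chsF>0 .$$

So (14) holds with $\tau_0=0$.

**Upper bound.** We have $\mu+s\le\sqrt h\,s$. When $\mu+s\le1$, Eqs. (15) and (17) give

$$(\mu+s)'\ge chsF\ge c\sqrt h\,T^{-2}(\mu+s).$$

Thus $\mu+s\ge1$ after time at most $KT^2h^{-1/2}\ln_+(1/\sigma)$, and this persists. From then on $s\ge h^{-1/2}$, so $\mathcal V'\ge c\sqrt h\,T^{-2}$. The remaining time is at most $KT^2L^{5/2}/\sqrt h=o(T^2)$.

**Lower bound.** While $s\le h^{-1/2}$, we have $\mu\le\frac12$ and $\beta\le1$. The bound $t\le e^{g_1-\bar g}/(T-1)$ then gives $\mathbb Et\le K/T$. Hence $\mathcal L>\varepsilon$ and $F\le K/T$. By (17), $s'\le K\sqrt h\,s/T$. Integrating from $s(0)=2\sigma^2$ proves the claim. ∎

### E.2 Proof of Theorem 5.1 for Muon

Now let $F=\mathbb E|\nu_1|$, $\tilde F=\mathbb E[\kappa|\nu_1|]$ and $\mathcal C=\mathbb E\xi$.

**Drift bounds.** First, $\kappa\le2$ on $\mathcal E$. This is immediate for $\rho\le\frac12$. For $\rho>\frac12$ we have $\beta\le6L/\sqrt h$. On $\mathcal E$, all distractor logits then lie in $[-1,1]$ and $g_1\ge-1$, so $\xi\le2SL/t\le KL$. Equation (8) gives $\langle\nu,z\rangle^2/h=\rho^2\nu_1^2+o(1)$, whence $\kappa=1+o(1)$.

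Substitute (8) into (7) and (2). The $b^2$ terms cancel as they did for SGD, leaving

$$\mu'\ge\tfrac12\eta h\big(\sqrt p\,F+\sqrt r\,\tilde F\big)-Kb\sqrt s\,\mathcal C+\eta^2R,\tag{18}$$

where $R\ge-\min\{\sqrt hF,\ K(\mathcal C+L)\}$.

**Either signal or descent is strong.** We claim that

$$F\ge c\qquad\text{or}\qquad\big(\lambda\ge\lambda_0\ \text{ and }\ \mathcal C\ge c\sqrt L\big).\tag{19}$$

If $\lambda\le\lambda_0$, Lemma C.3 and (11) give $\|n\|\le KT^{-9/8}\le t_0\le t$ with probability at least $\frac12$. On this event $|\nu_1|\ge\frac14$. If $\lambda\ge\lambda_0$, Lemma C.3(2) and (4) give $|\nu_1|+\xi/\sqrt L\ge c$ with probability $1-o(1)$. This proves (19).

**Case $\beta\ge1$.** Here $b\le3L$ and $p,r\in[1/(3\sqrt L),3\sqrt L]$. So (18) is positive at $\mu=0$, and in general

$$\mu'\ge cL^{-1/4}hF-KL^{5/4}\mathcal C,\qquad s'\le2\eta^2-2\eta\sqrt r\,\mathcal C+KL^{5/4}F .$$

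Since $L^2\sqrt r\ge cL^{7/4}$ and $h\ge L^6$,

$$\mathcal V'\ge cL^{-1/4}hF+\eta L^2\sqrt r\,\mathcal C-2\eta^2L^2 .$$

If $\lambda\ge\lambda_0$, then $r\ge\beta^2/s\ge c\sqrt L$. Either alternative in (19) therefore gives $\mathcal V'\ge cL^{11/4}$.

**Case $\beta\le1$.** Here $\mathcal C\le KL$ by Lemma C.3(4). Markov's inequality and (8) give $\kappa\ge\frac13$ with probability $1-o(1)$. The proof of (19) then shows $F,\tilde F\ge c$. Hence

$$\mu'\ge ch\sqrt s+\eta^2R\ge ch\sqrt s-KL,\qquad s'=2\eta^2+O(\sqrt{hs}).\tag{20}$$

To check the sign of $\mu'$ at $\mu=0$ for arbitrarily small weights, we need a finer bound on $R$. At $\rho=0$,

$$R=\mathbb E\big[\nu_1\Psi(\langle\nu,z\rangle)\big],\qquad \Psi(x)=\mathbb E_\chi\frac{\sqrt h\,x}{\sqrt{x^2+\chi}} .$$

The function $\Psi$ is odd, 2-Lipschitz and bounded by $\sqrt h$. Let $\nu^\circ$ be the value of $\nu$ at $g=0$. Replacing $\nu$ by $\nu^\circ$ makes the expectation zero, because $z$ is symmetric.

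If $\|g\|_\infty\le1$, the formula for $u$ shows that $Tu$ differs from its value at $g=0$ by $O(\|g\|_\infty)$ in $\ell^1$, and that $\|Tu\|\ge c$. So $\|\nu-\nu^\circ\|_1\le K\|g\|_\infty$. If $\|g\|_\infty>1$, the replacement costs at most $2\sqrt h\le2\sqrt h\|g\|_\infty$. Therefore

$$|R|\le K\,\mathbb E\big[\|g\|_\infty(\sqrt h+\|z\|_\infty)\big]\le K\beta L\sqrt h=o(h\sqrt s),$$

and $\mu'>0$ at $\mu=0$.

By (20), $s\ge c/h$ from a time $\tau_0\le K/h$ onward, where we take $\tau_0$ to be the first such time. When $s\ge c/h$ and $\beta\le1$,

$$\mathcal V'\ge ch\sqrt s-KL^2(1+\sqrt{hs})\ge c\sqrt h\ge cL^3 .$$

Combining the two cases, $\mathcal V'\ge cL^{11/4}$ after $\tau_0$. Thus $\tau_\varepsilon\le K/h+KL^{-1/4}\le1$. ∎

### E.3 Proof of Proposition 5.3

Replace the bound on $s$ in $\mathcal D$ by $s\le3M^2\sqrt L$. Let constants depend on $M$ and $\varepsilon$, but not on $\eta\le1$. The proof of Lemma C.3(1) gives $\mu\le KL$ and $t_0\ge T^{-K}$. Lemma C.3(4) and Eq. (15) are unchanged.

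In place of Lemma C.3(3), use $\|n\|^2\le C$ from (11). Then (16) becomes $H_Q+H_K\le Ks(\mathcal C+F)$. If $\eta\le c_M/\sqrt L$ with $c_M$ small enough, this gives

$$-4\eta\,\mathcal C-K\eta\sqrt h\,sF\ \le\ s'\ \le\ -3\eta\,\mathcal C+K\eta\sqrt h\,sF .$$

Hence $\mathcal V'\ge c\eta hsF$. The upper-bound argument of Appendix E.1, with $F\ge T^{-K}$, gives $\tau_\varepsilon<\infty$. ∎
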